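\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\epsilon=\varepsilon
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Typicality Graphs:\\ Moderate Deviations and Complete Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_{XY}$ be a joint distribution on finite alphabets, and consider its typicality graph with typicality constant $\lambda_n$, where $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The rates of its nearly complete subgraphs are known to be described by Markov chains $X-U-Y$. We determine how many edges such subgraphs must miss. For every $\kappa>0$, we give a single-letter characterization of the rates at which the fraction of missing edges can be at most $\exp(-(\kappa-o(1))n\lambda_n^2)$. The limit $\kappa=\infty$ gives the rate region of complete subgraphs. For any fixed number of sources, we determine the region for $0<\kappa\le2$, for $\kappa=\infty$, and for complete sub-hypergraphs.
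\end{abstract}

\section{Introduction}

Many arguments in multiuser information theory involve two codebooks whose words, chosen separately, have to be jointly typical. Such a requirement is conveniently expressed through the typicality graph of a distribution $P_{XY}$. Its two vertex classes are the typical $X$-sequences and the typical $Y$-sequences of length $n$. Its edges are the pairs that are jointly typical with constant $\lambda_n$. As usual, the alphabets are finite, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan \cite{nazari} asked how large a complete subgraph of this graph can be. Their main result \cite[Proposition 3]{nazari} concerns \emph{nearly} complete subgraphs, in which every degree is maximal up to an error $\delta_n\to0$ in the exponent. Such subgraphs exist at all rates
\begin{equation}\label{eq:markov}
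R_X\le H(X|U),\qquad R_Y\le H(Y|U),\qquad X-U-Y,
\end{equation}
and at no other rates if $\delta_n\log n\to0$. This notion allows a subgraph to miss most of its possible edges. We consider three finer questions:
\begin{itemize}
\item At given rates, how small can the fraction of missing edges be?
\item At which rates are there subgraphs with no missing edge?
\item What happens when there are more than two sources?
\end{itemize}

Our main result, Proposition~\ref{prop:main}, answers the first question, including the constant in the exponent. A missing fraction of at most $\exp(-(\kappa-o(1))n\lambda_n^2)$ is attainable if and only if \eqref{eq:markov} holds for some $U$ with
\begin{equation}\label{eq:constraint}
\max_{a,b}\ \E\Big[\Var\big(1_{\{X=a\}}\mid U\big)\,\Var\big(1_{\{Y=b\}}\mid U\big)\Big]\le\frac1{2\kappa}.
\end{equation}
This holds however slowly $n\lambda_n^2$ grows. For $\kappa\le8$ the constraint is vacuous, and the region is \eqref{eq:markov}. For $\kappa=\infty$ we obtain the answer to the second question. For $k\ge3$ sources, Proposition~\ref{prop:multi} determines the region for $0<\kappa\le2$, for $\kappa=\infty$, and for complete sub-hypergraphs. We do not determine it when $k\ge3$ and $2<\kappa<\infty$.

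Subgraphs whose edge density tends to one were studied by Han and Kobayashi \cite{hk}. The closest work to ours is that of Yu, Anantharam and Chen \cite{yac}, on the graph whose edges all have one joint type. They find the exponent of the maximal edge density, from which the condition on $\delta_n$ above can be removed. They also find, by linear algebra, the rates of complete subgraphs of that graph, and state the extension to $k$ sources \cite[Theorem 2 and Remark 5]{yac}. Their density exponent does not distinguish among densities $e^{-o(n)}$, and their theorem on complete subgraphs requires a single joint type. We show that their region remains the answer when all typical joint types are allowed, and even when a fraction $e^{-\omega(n\lambda_n^2)}$ of the edges is missing. For two sources, \eqref{eq:constraint} describes the whole passage from \eqref{eq:markov} to their region.

There are related results for binary sequences. Sgall \cite{sgall} and Keevash and Sudakov \cite{ks} bound $|A||B|$ when all intersection sizes between two families $A,B$ lie in a prescribed set. Chakrabarti and Regev \cite{cr} prove anti-concentration of the inner product, on the scale $\sqrt n$, for subsets of the cube of nearly full rate. Rao and Yehudayoff \cite{ry} show that each value of the inner product has probability $O(n^{-1/2})$ once $|A||B|\ge2^{(1+\delta)n}$. We need a sharp lower bound on the probability of leaving a window much wider than $\sqrt n$, at all rates.

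Several ingredients come from earlier work. Conditioning on the past of one sequence and the future of another is a device of Csisz\'ar and K\"orner \cite{ck78}. Opposite orders are used for inner products in \cite{ry}, and different orders for two parties occur in the wirings of \cite{bg}. Perturbing an independent pair by a small correlation of either sign is the approach of \cite{cr}. In place of the wringing technique used in \cite{nazari}, we condition on a weak Gaussian observation, following Eldan \cite{eldan} and El Alaoui and Montanari \cite{em}. Lemma~\ref{lem:det} is an approximate counterpart of the linear algebra in \cite{yac}.

Section II collects the known facts that we use. Section III defines the graphs and bounds the number of edges missing between two conditional type classes. Section IV proves the main result and then treats several sources.

\section{Preliminaries}

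Logarithms are natural and all source alphabets are finite. We write $X^i=(X_1,\dots,X_i)$ and $Y_i^n=(Y_i,\dots,Y_n)$. The number of occurrences of $a$ in $x^n$ is $N(a|x^n)$.

\begin{defi}[\cite{ckbook}]
The typical set $T^n_\delta(X)$ consists of those $x^n$ that contain no letter of probability zero and satisfy $|N(a|x^n)-nP_X(a)|\le n\delta$ for all $a$. Applying this to a product alphabet defines $T^n_\delta(X,Y)$ and $T^n_\delta(X_1,\dots,X_k)$.
\end{defi}

\textbf{Fact 1} \cite[Lemma 2.5]{ckbook}: Let $\tilde P_{UX}$ be a joint $n$-type and let $u^n$ have type $\tilde P_U$. At least $(n+1)^{-|\mathcal U||\mathcal X|}e^{nH_{\tilde P}(X|U)}$ sequences have joint type $\tilde P_{UX}$ with $u^n$.

\textbf{Fact 2}: (a) A hypergeometric random variable has the law of a sum of independent Bernoulli variables \cite{vm}. By Bernstein's inequality, any sum $S$ of independent Bernoulli variables satisfies
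\[
\Pr(|S-\E S|\ge d)\le2\exp\Big(-\frac{d^2}{2\Var S+2d/3}\Big),\qquad d>0.
\]
(b) A uniformly permuted vector is negatively associated. This property is preserved by independent unions, and by taking nondecreasing functions of disjoint sets of variables \cite{jp}. A sum $S$ of $n$ negatively associated Bernoulli variables satisfies $\Pr(|S-\E S|\ge d)\le2e^{-2d^2/n}$ \cite{dr}.

\textbf{Fact 3} (Carath\'eodory's theorem): Let $\Phi$ be a continuous map from a compact metric space to $\mathbb R^d$. The set of vectors $\E\Phi(\pi)$, over all random points $\pi$ of the space, is compact. Each such vector is attained by a $\pi$ with at most $d+1$ values.

The last two facts concern a standard Gaussian vector $\zeta$ in $\mathbb R^d$.

\textbf{Fact 4} (Gaussian channel): If $F\in[0,1]^d$ is a function of $X$ and $\zeta$ is independent of $X$, then $I(X;\epsilon F+\zeta)\le\frac d2\log(1+\epsilon^2/4)\le d\epsilon^2/8$.

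\textbf{Fact 5} (Hermite expansion, see \cite[Chapter 11]{od}): Let $\zeta'$ be an independent copy of $\zeta$ and let $0<\rho<1$. Let $L=L(\zeta,\zeta')$ be the density, relative to the law of $(\zeta,\zeta')$, of two jointly Gaussian standard vectors with cross-covariance $\rho\,\Id$. Then $\E L^2=(1-\rho^2)^{-d}$, and for measurable $u,w:\mathbb R^d\to[0,1]$,
\[
\Big|\E\big[(L-1)u(\zeta)w(\zeta')\big]-\rho\,\big\langle\E[u(\zeta)\zeta],\E[w(\zeta)\zeta]\big\rangle\Big|\le\rho^2 .
\]

\section{Typicality graphs}

Fix $P_{XY}$. Each of the sequences $\epsilon_{1n},\epsilon_{2n},\lambda_n$ is assumed to obey the delta convention: it tends to $0$, and its product with $\sqrt n$ tends to $\infty$.

\begin{defi}[\cite{nazari}]
The typicality graph $G_n$ has left vertex set $T^n_{\epsilon_{1n}}(X)$ and right vertex set $T^n_{\epsilon_{2n}}(Y)$. Its edges are the pairs of vertices that lie in $T^n_{\lambda_n}(X,Y)$.
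\end{defi}

For nonempty sets $A$ and $B$ of left and right vertices, let $\eta(A,B)$ be the fraction of pairs in $A\times B$ that are not edges. For a Markov chain $X-U-Y$, write $p_u=P_{X|U=u}$ and $q_u=P_{Y|U=u}$, and put
\[
v_{ab}(U)=\E\big[p_U(a)(1-p_U(a))\,q_U(b)(1-q_U(b))\big],\qquad v(U)=\max_{a,b}v_{ab}(U).
\]
Thus $v(U)$ is the left side of \eqref{eq:constraint}, and $0\le v(U)\le1/16$. We use the conventions $1/0=\infty$, $1/\infty=0$ and $-\log0=\infty$.

The subgraphs constructed in \cite{nazari} have conditional type classes as their vertex sets. We first estimate $\eta$ for these sets.

\begin{prop}\label{prop:types}
Let $X-U-Y$, where $U$ is finite and $(X,Y)\sim P_{XY}$. For large $n$, there are sets $A_n,B_n$ of left and right vertices of $G_n$ with the following properties.
\begin{enumerate}
\item $|A_n|\ge e^{nH(X|U)-o(n)}$ and $|B_n|\ge e^{nH(Y|U)-o(n)}$.
\item Each vertex of either set is non-adjacent to exactly a fraction $\eta_n=\eta(A_n,B_n)$ of the other set, and
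\[
\liminf_{n\to\infty}\frac{-\log\eta_n}{n\lambda_n^2}\ge\frac1{2v(U)}.
\]
\item If $v(U)=0$, then $\eta_n=0$ for large $n$.
\end{enumerate}
\end{prop}

\begin{pf}
Discard the values of $U$ of probability zero. Split the coordinates into blocks of lengths $n_u=nP_U(u)+O(1)$. Choose $n_u$-types $\tilde p_u=p_u+O(1/n)$ and $\tilde q_u=q_u+O(1/n)$ that vanish wherever $p_u$ and $q_u$ do. Let $A_n$ consist of the sequences having type $\tilde p_u$ on block $u$ for every $u$, and define $B_n$ from $\tilde q_u$ in the same way. These sequences avoid letters of probability zero, and their types are within $O(1/n)$ of $P_X$ and $P_Y$. Hence they are vertices of $G_n$ for large $n$. Fact 1 gives the first property.

Permutations within the blocks preserve adjacency and act transitively on $A_n$ and on $B_n$. So every vertex misses the same fraction of the other side.

Let $X^n,Y^n$ be independent and uniform on $A_n,B_n$, and let $N_{ab}=N(a,b|X^n,Y^n)$. If $P_{XY}(a,b)=0$, then $p_u(a)q_u(b)=0$ for all $u$, so $N_{ab}=0$. In general, the blocks make independent hypergeometric contributions to $N_{ab}$, with means $n_u\tilde p_u(a)\tilde q_u(b)$ and variances
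\[
\frac{n_u^2}{n_u-1}\,\tilde p_u(a)(1-\tilde p_u(a))\,\tilde q_u(b)(1-\tilde q_u(b)).
\]
Therefore $\E N_{ab}=nP_{XY}(a,b)+O(1)$ and $\Var N_{ab}=nv_{ab}(U)+O(1)$. By Fact 2(a),
\[
\eta_n\le2|\mathcal X||\mathcal Y|\exp\Big(-\frac{(n\lambda_n-O(1))^2}{2nv(U)+O(n\lambda_n)}\Big),
\]
which gives the second property. If $v(U)=0$, all the block variances vanish. Then each $N_{ab}$ equals its mean, and the third property follows.
\end{pf}

\section{Complete and nearly complete sub-graphs}

We now show that, for two sources, no choice of vertex sets has a better exponent than the best choice in Proposition~\ref{prop:types}. We then turn to several sources.

\subsection{Nearly complete subgraphs}

\begin{defi}\label{def:region}
For $\kappa\in(0,\infty]$, let $\mathcal R(\kappa)$ be the set of $(R_X,R_Y)\in[0,\infty)^2$ for which there are sets $A_n,B_n$ of left and right vertices of $G_n$ with
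\[
\liminf_{n\to\infty}\frac{\log|A_n|}n\ge R_X,\qquad
\liminf_{n\to\infty}\frac{\log|B_n|}n\ge R_Y,\qquad
\liminf_{n\to\infty}\frac{-\log\eta(A_n,B_n)}{n\lambda_n^2}\ge\kappa .
\]
The region $\mathcal R^{c}$ of complete subgraphs is defined by requiring, in place of the last condition, that $\eta(A_n,B_n)=0$ for all large $n$.
\end{defi}

\begin{prop}\label{prop:main}
Let $P_{XY}$ be any distribution on finite alphabets, and let $\epsilon_{1n},\epsilon_{2n},\lambda_n$ obey the delta convention.
\begin{enumerate}
\item For every $\kappa\in(0,\infty]$, the region $\mathcal R(\kappa)$ consists exactly of the nonnegative pairs with
\[
R_X\le H(X|U),\qquad R_Y\le H(Y|U)
\]
for some $U$ such that $X-U-Y$ and $v(U)\le1/(2\kappa)$. It suffices to take $|\mathcal U|\le2|\mathcal X||\mathcal Y|+2$.
\item $\mathcal R^c=\mathcal R(\infty)$.
\end{enumerate}
\end{prop}

\textbf{Example}. Let $X,Y$ be independent fair bits. For $\kappa\le8$, the region is the square $[0,\log2]^2$. The condition $v(U)=0$ says that each value of $U$ determines $X$ or $Y$, so $\mathcal R^c$ is the triangle $R_X+R_Y\le\log2$. For $\kappa\ge8$ and $R_Y\ge0$, with $h$ the binary entropy,
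\[
(\log2,R_Y)\in\mathcal R(\kappa)\iff R_Y\le h\Big(\frac{1-\sqrt{1-8/\kappa}}2\Big).
\]
Indeed, every $p_u$ must be uniform. Writing $q_u(1)=(1-\theta_u)/2$, the constraint becomes $\E\theta_U^2\ge1-8/\kappa$. The function $h((1-\theta)/2)=\log2-\sum_{j\ge1}\theta^{2j}/(2j(2j-1))$ is concave and decreasing in $\theta^2$. So it is optimal to take $\theta_U=\pm\sqrt{1-8/\kappa}$ with equal probabilities. In particular, the region shrinks strictly throughout $8\le\kappa\le\infty$.

Achievability in Proposition~\ref{prop:main} comes from Proposition~\ref{prop:types}. The converse takes three lemmas. The first gives a change of measure whose effect on an inner product is exactly linear, whatever the dependence within each sequence.

\begin{lemma}\label{lem:product}
Let $X^n$ and $Y^n$ be independent. Let $\phi_i$ be a function of $X^i$ and $\psi_i$ a function of $Y_i^n$, with $\E[\phi_i|X^{i-1}]=\E[\psi_i|Y_{i+1}^n]=0$. For real $t$, put
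\[
L_t=\prod_{i=1}^n(1+t\phi_i\psi_i).
\]
Then $\E L_t=1$. Moreover, for any function $f_j$ of $X_j$ and any function $g_j$ of $Y_j$,
\[
\E[L_tf_jg_j]=\E[f_jg_j]+t\,\E[\phi_jf_j]\,\E[\psi_jg_j].
\]
\end{lemma}

\begin{pf}
By independence,
\[
\E[L_tf_jg_j]=\sum_{S\subseteq\{1,\dots,n\}}t^{|S|}\,\E\Big[f_j\prod_{i\in S}\phi_i\Big]\,\E\Big[g_j\prod_{i\in S}\psi_i\Big].
\]
If $\max S>j$, the first expectation vanishes on conditioning on $X^{\max S-1}$. If $\min S<j$, the second vanishes on conditioning on $Y^n_{\min S+1}$. Only $S=\emptyset$ and $S=\{j\}$ remain. Taking $f_j=g_j=1$ gives $\E L_t=1$.
\end{pf}

A shift of the mean could be caused by very rare, very large deviations. The next lemma will exclude this.

\begin{lemma}\label{lem:smooth}
Let $F,F'\in[0,1]^d$ and $\zeta,\zeta'\in\mathbb R^d$ be four independent random vectors, the last two standard Gaussian. For $\epsilon>0$, put $Z=\epsilon F+\zeta$ and $Z'=\epsilon F'+\zeta'$. Let $f,g$ be $n$-dimensional subvectors of $F,F'$, and let $D=\langle f,g\rangle-\E[\langle f,g\rangle|Z,Z']$. Then
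\[
\Pr(|D|>y)\le2\exp\big(-\epsilon^2y^2/(32n)\big),\qquad y>0.
\]
In particular, $\|D\|_r=O(\sqrt n)$ for fixed $\epsilon$ and fixed $1\le r<\infty$.
\end{lemma}

\begin{pf}
Let $\bar f=\E[f|Z]$ and $\bar g=\E[g|Z']$. Let $\xi$ be the subvector of $\zeta$ corresponding to $f$. Then $\epsilon(f-\bar f)=\E[\xi|Z]-\xi$. For fixed $w\in[0,1]^n$ and real $\theta$, the Cauchy--Schwarz and Jensen inequalities give
\[
\E e^{\theta\langle f-\bar f,w\rangle}\le\Big(\E e^{2\theta\langle\xi,w\rangle/\epsilon}\;\E e^{-2\theta\langle\xi,w\rangle/\epsilon}\Big)^{1/2}\le e^{2n\theta^2/\epsilon^2}.
\]
The same bound holds for $g-\bar g$. Now $D=\langle f-\bar f,g\rangle+\langle\bar f,g-\bar g\rangle$, and the two vectors in each inner product are independent. By Cauchy--Schwarz again, $\E e^{\theta D}\le e^{8n\theta^2/\epsilon^2}$. The Chernoff bound finishes the proof.
\end{pf}

The third lemma is the main step. It says that a joint count has tails at least as heavy as those of a Gaussian whose variance is computed by reading $X^n$ forwards and $Y^n$ backwards.

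\begin{lemma}\label{lem:tail}
For each $n$ in an infinite set, let $X^n$ and $Y^n$ be independent, with arbitrary laws. Fix letters $a,b$ and define
\begin{align*}
f_i&=1_{\{X_i=a\}},&\hat f_i&=\E[f_i|X^{i-1}],&\alpha_i&=(f_i-\hat f_i)^2,\\
g_i&=1_{\{Y_i=b\}},&\hat g_i&=\E[g_i|Y_{i+1}^n],&\beta_i&=(g_i-\hat g_i)^2.
\end{align*}
Suppose that $v_n=\frac1n\E\langle\alpha,\beta\rangle$ tends to $v>0$. Then, for any real numbers $c_n$, the events $\mathcal E_n=\{|\langle f,g\rangle-c_n|>n\lambda_n\}$ satisfy
\[
\limsup_{n\to\infty}\frac{-\log\Pr(\mathcal E_n)}{n\lambda_n^2}\le\frac1{2v}.
\]
\end{lemma}

\begin{pf}
Fix $0<\delta<v/8$, put $r=1+\delta$, and take $n$ so large that $v_n>7\delta$. Implied constants may depend on $\delta$.

\textbf{Side information}. Form $Z,Z'$ as in Lemma~\ref{lem:smooth}, with $F=(f,\alpha)$, $F'=(g,\beta)$, $\epsilon=\delta^2$, and noise independent of $(X^n,Y^n)$. The two sequences remain independent given $W=(Z,Z')$. Put
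\[
D_1=\langle f,g\rangle-\E[\langle f,g\rangle|W],\qquad
\nu=\frac1n\E[\langle\alpha,\beta\rangle|W],\qquad
D_2=\langle\alpha,\beta\rangle-n\nu .
\]
Lemma~\ref{lem:smooth} applies to both $D_1$ and $D_2$.

Let $\tilde f_i=\E[f_i|X^{i-1},Z]$ and $\tilde g_i=\E[g_i|Y_{i+1}^n,Z']$. Pinsker's inequality, the chain rule and Fact 4 give
\begin{equation}\label{eq:pinsker}
2\sum_i\E(\tilde f_i-\hat f_i)^2\le\sum_iI(X_i;Z|X^{i-1})=I(X^n;Z)\le n\delta^4/4,
\end{equation}
and likewise for $g$. Let $\chi_i$ and $\chi_i'$ be the indicators of $|\tilde f_i-\hat f_i|\le\delta$ and $|\tilde g_i-\hat g_i|\le\delta$. Define
\[
\phi_i=\chi_i(f_i-\tilde f_i),\qquad\psi_i=\chi'_i(g_i-\tilde g_i).
\]
These lie in $[-1,1]$. Since $\chi_i$ depends only on $(X^{i-1},Z)$ and $\chi_i'$ only on $(Y_{i+1}^n,Z')$, the hypotheses of Lemma~\ref{lem:product} hold conditionally on $W$. For the same reason,
\begin{equation}\label{eq:cov}
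\E[\phi_if_i|W]\,\E[\psi_ig_i|W]=\E[\phi_i^2|W]\,\E[\psi_i^2|W]=\E[\phi_i^2\psi_i^2|W].
\end{equation}
If $\chi_i=\chi_i'=1$, then $|\phi_i^2-\alpha_i|\le2\delta$ and $|\psi_i^2-\beta_i|\le2\delta$. Otherwise $\phi_i\psi_i=0$. In both cases,
\begin{equation}\label{eq:sandwich}
\alpha_i\beta_i-4\delta-(2-\chi_i-\chi_i')\le\phi_i^2\psi_i^2\le\alpha_i\beta_i+4\delta .
\end{equation}

Let $\omega=\frac1n\sum_i\E[2-\chi_i-\chi_i'|W]$. By \eqref{eq:pinsker} and Markov's inequality, $\E\omega\le\delta^2/4$. Since $\nu\le1$ and $\E\nu=v_n$, we also have $\Pr(\nu\ge v_n-\delta)\ge\delta$. So the event
\[
\mathcal G=\{\nu\ge v_n-\delta,\ \omega\le\delta\},
\]
which is determined by $W$, has probability at least $\delta-\delta/4\ge\delta/2$.

\textbf{Change of measure}. Choose $s=s(W)\in\{\pm1\}$ so that $s(\E[\langle f,g\rangle|W]-c_n)\ge0$. Define
\[
t=\frac{r\lambda_n}{\nu-5\delta}\ \text{ on }\mathcal G,\qquad t=0\ \text{ off }\mathcal G,\qquad L=1_{\mathcal G}L_{st}.
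\]
We have $0\le t\le2\lambda_n/\delta\to0$, so $L\ge0$ for large $n$. Lemma~\ref{lem:product}, \eqref{eq:cov} and \eqref{eq:sandwich} give $\E[L|W]=1_{\mathcal G}$ and
\[
\E[LsD_1|W]=1_{\mathcal G}\,t\sum_i\E[\phi_i^2\psi_i^2|W]\ge1_{\mathcal G}\,tn(\nu-5\delta)=(1+\delta)n\lambda_n1_{\mathcal G}.
\]
By the choice of $s$, we have $sD_1\le n\lambda_n$ outside $\mathcal E_n$. Consequently
\[
\E\big[L|D_1|1_{\mathcal E_n}\big]\ge\delta n\lambda_n\Pr(\mathcal G)\ge\delta^2n\lambda_n/2 .
\]
As $1+\delta^2+\delta(1-\delta)=r$, H\"older's inequality bounds the left side by
\[
\|L\|_r\,\|D_1\|_{r/\delta^2}\,\Pr(\mathcal E_n)^{\delta(1-\delta)/r}.
\]
The middle factor is $O(\sqrt n)=o(n\lambda_n)$ by Lemma~\ref{lem:smooth}. Hence, for large $n$,
\begin{equation}\label{eq:holder}
\Pr(\mathcal E_n)^{\delta(1-\delta)}\;\E L^r\ge1 .
\end{equation}

\textbf{Cost of the change of measure}. As $z\to0$, we have $r\log(1+z)-\log(1+rz)=\frac12\delta rz^2+O(|z|^3)$. This is at most $\frac12\delta r^2z^2$ for small $|z|$. So for large $n$,
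\[
L^r\le1_{\mathcal G}L_{rst}\exp\Big(\frac{\delta r^2t^2}2\sum_i\phi_i^2\psi_i^2\Big),
\]
where $L_{rst}\ge0$, and $\E L_{rst}=1$ by Lemma~\ref{lem:product}. On $\mathcal G\cap\{D_2\le n\delta\}$, \eqref{eq:sandwich} gives
\[
t^2\sum_i\phi_i^2\psi_i^2\le r^2n\lambda_n^2\frac{\nu+5\delta}{(\nu-5\delta)^2}\le r^2n\lambda_n^2\frac{v_n+4\delta}{(v_n-6\delta)^2},
\]
because the first fraction decreases in $\nu$. The event $\{D_2>n\delta\}$ has probability at most $2e^{-\delta^6n/32}$, while $L^r\le e^{2rn\lambda_n/\delta}=e^{o(n)}$ everywhere. Therefore
\[
\E L^r\le\exp\Big(\frac{\delta r^4(v_n+4\delta)}{2(v_n-6\delta)^2}\,n\lambda_n^2\Big)+o(1).
\]
Substituting in \eqref{eq:holder}, we obtain
\[
\limsup_{n\to\infty}\frac{-\log\Pr(\mathcal E_n)}{n\lambda_n^2}\le\frac{(1+\delta)^4(v+4\delta)}{2(1-\delta)(v-6\delta)^2}.
\]
Letting $\delta\to0$ proves the lemma.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:main}]
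By Proposition~\ref{prop:types}, every pair described in part 1 lies in $\mathcal R(\kappa)$, and lies in $\mathcal R^c$ if $\kappa=\infty$. Since $\mathcal R^c\subseteq\mathcal R(\infty)$, only the converse of part 1 remains.

Let $A_n,B_n$ be as in Definition~\ref{def:region}, and write $\eta_n=\eta(A_n,B_n)$. Note that $\eta_n\to0$. Let $X^n$, $Y^n$ and $Q$ be independent and uniform on $A_n$, $B_n$ and $\{1,\dots,n\}$. Put
\[
U_n=(Q,X^{Q-1},Y_{Q+1}^n).
\]
Then $X_Q-U_n-Y_Q$. The chain rule, applied in the two directions, gives
\[
H(X_Q|U_n)=\frac1n\log|A_n|,\qquad H(Y_Q|U_n)=\frac1n\log|B_n|.
\]
The law of $(X_Q,Y_Q)$ is the expected joint type of $(X^n,Y^n)$. It is therefore within $\lambda_n+\eta_n$ of $P_{XY}$ in each entry. For this chain, $v_{ab}(U_n)$ is the number $v_n$ of Lemma~\ref{lem:tail}.

Apply Fact 3 to the map on pairs of distributions
\[
\Phi(p,q)=\Big(p\otimes q,\ H(p),\ H(q),\ \big(p(a)(1-p(a))q(b)(1-q(b))\big)_{a,b}\Big),
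\]
omitting one redundant coordinate of $p\otimes q$. Along a subsequence, the vectors $\E\Phi(p_{U_n},q_{U_n})$ converge to the corresponding vector of a chain $X-U-Y$ with $|\mathcal U|\le2|\mathcal X||\mathcal Y|+2$. This chain has marginal $P_{XY}$ and satisfies $R_X\le H(X|U)$ and $R_Y\le H(Y|U)$.

If $v_{ab}(U)>0$, apply Lemma~\ref{lem:tail} along this subsequence, with $c_n=nP_{XY}(a,b)$. On $\mathcal E_n$, the pair $(X^n,Y^n)$ is not an edge. Thus $\eta_n\ge\Pr(\mathcal E_n)$, and so $\kappa\le1/(2v_{ab}(U))$. It follows that $v(U)\le1/(2\kappa)$.
\end{pf}

\textbf{Remark}. The converse works along any subsequence, so it also controls individual degrees. Let $\kappa<\infty$, and let $(R_X,R_Y)$ be a nonnegative pair outside $\mathcal R(\kappa)$. For all large $n$, and every set $B$ of at least $e^{nR_Y}$ right vertices, fewer than $e^{nR_X}$ left vertices have $(1-e^{-\kappa n\lambda_n^2})|B|$ or more neighbours in $B$.

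\subsection{Complete subgraphs for several sources}

Fix $k\ge2$ and a distribution $P$ of $(X_1,\dots,X_k)$. From now on the subscript $j$ labels a source, $X_{-j}$ denotes the other sources, and $\mathbf X_j=(X_{j1},\dots,X_{jn})$ denotes a sequence.

\begin{defi}
The typicality hypergraph has vertex classes $T^n_{\epsilon_{jn}}(X_j)$, $1\le j\le k$. Its edges are the $k$-tuples of vertices in $T^n_{\lambda_n}(X_1,\dots,X_k)$. The regions $\mathcal R_k(\kappa)$ and $\mathcal R_k^c$ in $[0,\infty)^k$ are defined as in Definition~\ref{def:region}, with $\eta$ the fraction of non-edges in a box $A_{1n}\times\dots\times A_{kn}$.
\end{defi}

\begin{prop}\label{prop:multi}
Let the alphabets be finite, and let all typicality constants obey the delta convention.
\begin{enumerate}
\item For $0<\kappa\le2$, the region $\mathcal R_k(\kappa)$ consists of the nonnegative tuples with $R_j\le H(X_j|U)$ for all $j$, for some finite $U$ given which $X_1,\dots,X_k$ are independent.
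\item Let $\mathcal S$ consist of the nonnegative tuples with
\[
R_j\le\Pr(J=j)\,H(X_j|X_{-j},J=j),\qquad1\le j\le k,
\]
for some $J\in\{1,\dots,k\}$ jointly distributed with the sources. Then
\[
\mathcal R_k^c=\mathcal R_k(\infty)=\bigcap_{0<\kappa<\infty}\mathcal R_k(\kappa)=\mathcal S .
\]
\end{enumerate}
\end{prop}

The set $\mathcal S$ is the region given for a single joint type in \cite[Remark 5]{yac}. Part 1 uses standard arguments, and serves to show that the transition again takes place on the scale $n\lambda_n^2$. The substance is the converse in part 2. Three sequences cannot be read in pairwise opposite orders, so Lemma~\ref{lem:product} no longer supplies the auxiliary variable. We use two further lemmas to choose an order for each source.

Identify each alphabet with a subset of $[0,1]$, and put $m=\prod_j|\mathcal X_j|$.

\begin{lemma}\label{lem:orth}
Fix $0<\kappa<\infty$ and $\epsilon>0$. Consider boxes whose fractions of non-edges satisfy $\eta_n\le e^{-(\kappa-o(1))n\lambda_n^2}$. Let $(\mathbf X_1,\dots,\mathbf X_k)$ be uniform on the box. Let $Z_j=\epsilon\mathbf X_j+\zeta_j$, with independent standard Gaussian noise vectors, and put $\Sigma_j=\E\Cov(\mathbf X_j|Z_j)$. Then, for $j\ne l$,
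\[
\limsup_{n\to\infty}\frac1n\tr(\Sigma_j\Sigma_l)\le\frac{4m}{\epsilon^2\sqrt\kappa}.
\]
\end{lemma}

\begin{pf}
For each $j$, use fresh randomness to draw $\mathbf X_j'$ from the conditional law of $\mathbf X_j$ given $Z_j$. Let $\hat{\mathbf X}_j=\E[\mathbf X_j|Z_j]$. The error $\hat{\mathbf X}_j-\mathbf X_j$ is orthogonal to functions of $Z_j$, and $\zeta_j=(Z_j-\epsilon\hat{\mathbf X}_j)+\epsilon(\hat{\mathbf X}_j-\mathbf X_j)$. Since $\E[\mathbf X_j\zeta_j^\top]=0$, we get
\begin{equation}\label{eq:cross}
\E[\mathbf X_j'\zeta_j^\top]=\E[(\hat{\mathbf X}_j-\mathbf X_j)\zeta_j^\top]=\epsilon\Sigma_j .
\end{equation}

Put $S=\langle\mathbf X_j,\mathbf X_l\rangle$ and $S'=\langle\mathbf X_j',\mathbf X_l'\rangle$. Let $L=L(\zeta_j,\zeta_l)$ be the density in Fact 5, with $\rho=\frac12\sqrt\kappa\,\lambda_n$. As $S$ is independent of $L$, we have $\E[LS]=\E S=\E S'$. Apply Fact 5 to $\E[X'_{ji}|\zeta_j]$ and $\E[X'_{li}|\zeta_l]$, and sum over $i$. By \eqref{eq:cross},
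\begin{equation}\label{eq:lower}
\E[L(S'-S)]=\E[(L-1)S']\ge\rho\epsilon^2\tr(\Sigma_j\Sigma_l)-n\rho^2 .
\end{equation}

Outside an event of probability at most $2\eta_n$, both $(\mathbf X_1,\dots,\mathbf X_k)$ and $(\mathbf X'_1,\dots,\mathbf X'_k)$ are edges. In that case $S$ and $S'$ are both within $mn\lambda_n$ of $n\E[X_jX_l]$. H\"older's inequality gives
\begin{equation}\label{eq:upper}
\E[L(S'-S)]\le2mn\lambda_n+\|L\|_2\,\|S'-S\|_4\,(2\eta_n)^{1/4}.
\end{equation}
The variables $S$ and $S'$ have the same conditional law given $(Z_j,Z_l)$. Hence $\|S'-S\|_4=O(\sqrt n)$ by Lemma~\ref{lem:smooth}. Also $\|L\|_2=e^{(\kappa/8+o(1))n\lambda_n^2}$, while $\eta_n^{1/4}\le e^{-(\kappa/4-o(1))n\lambda_n^2}$. So the last term of \eqref{eq:upper} is $o(n\lambda_n)$, as is $n\rho^2$. Combine \eqref{eq:lower} with \eqref{eq:upper} and divide by $n\rho\epsilon^2$.
\end{pf}

The next lemma assigns disjoint sets of coordinates to nearly orthogonal covariance matrices. We write $M[K]$ for the principal submatrix of $M$ on $K$. An empty determinant equals $1$.

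\begin{lemma}\label{lem:det}
Let $\Sigma_1,\dots,\Sigma_k$ be positive semidefinite $n\times n$ matrices, let $t>0$, and put $M_j=\Id+t\Sigma_j$. There is a partition of $\{1,\dots,n\}$ into possibly empty sets $K_1,\dots,K_k$ with
\[
\sum_j\log\frac{\det M_j}{\det M_j[K_j]}\le2n\log k+t^2\sum_{j<l}\tr(\Sigma_j\Sigma_l).
\]
\end{lemma}

\begin{pf}
Let $\Lambda$ be the $kn\times n$ matrix obtained by stacking the matrices $\Sigma_j^{1/2}$. Put $C=t\Lambda\Lambda^\top$, let $C_0$ be its block diagonal part, and let $C_s=C_0+s(C-C_0)$. For $0\le s\le1$, the matrix $C_s$ is positive semidefinite. The function $\gamma(s)=\log\det(\Id+C_s)$ satisfies $\gamma'(0)=\tr((\Id+C_0)^{-1}(C-C_0))=0$ and, in the Frobenius norm,
\[
-\gamma''(s)=\big\|(\Id+C_s)^{-1/2}(C-C_0)(\Id+C_s)^{-1/2}\big\|_F^2\le\|C-C_0\|_F^2=2t^2\sum_{j<l}\tr(\Sigma_j\Sigma_l).
\]
Moreover, $\gamma(0)=\sum_j\log\det M_j$ and $\gamma(1)=\log\det(\Id+t\Lambda^\top\Lambda)\le\log\det(\sum_jM_j)$. Taylor's theorem yields
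\begin{equation}\label{eq:logdet}
\sum_j\log\det M_j\le\log\det\Big(\sum_jM_j\Big)+t^2\sum_{j<l}\tr(\Sigma_j\Sigma_l).
\end{equation}

Now write $M_j$ as the Gram matrix of vectors $w_{j1},\dots,w_{jn}$, using mutually orthogonal spaces for different $j$. Then $\sum_jM_j$ is the Gram matrix of the vectors $w_i=\sum_jw_{ji}$. Expanding their exterior product and using the triangle inequality,
\[
\det\Big(\sum_jM_j\Big)^{1/2}=\|w_1\wedge\dots\wedge w_n\|\le\sum_{(K_1,\dots,K_k)}\ \prod_j\big(\det M_j[K_j]\big)^{1/2}.
\]
The sum runs over the $k^n$ ordered partitions. Choose its largest term and substitute in \eqref{eq:logdet}.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:multi}]
\textbf{Achievability}. Suppose that the sources are independent given a finite $U$. Form $k$ conditional type classes on common blocks, as in Proposition~\ref{prop:types}. They have rates at least $H(X_j|U)$, and no tuple of letters of probability zero occurs in the resulting box. Under the uniform law on the box, the count of $(a_1,\dots,a_k)$ is $\sum_i\prod_j1_{\{X_{ji}=a_j\}}$. It has mean $nP(a_1,\dots,a_k)+O(1)$, and its $n$ summands are negatively associated. Fact 2(b) gives $\eta_n\le e^{-(2-o(1))n\lambda_n^2}$, as required in part 1.

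For part 2, take $U=(J,X_{-J})$, so that $H(X_j|U)=\Pr(J=j)H(X_j|X_{-j},J=j)$. On each block, all the sequences but one are constant, and the remaining one has a fixed type. The joint type is therefore constant on the box, and within $O(1/n)$ of $P$. Hence
\[
\mathcal S\subseteq\mathcal R_k^c\subseteq\mathcal R_k(\infty)\subseteq\bigcap_{0<\kappa<\infty}\mathcal R_k(\kappa).
\]

\textbf{Converse of part 1}. Let $(\mathbf X_1,\dots,\mathbf X_k)$ be uniform on the box, and let $Q$ be an independent uniform index. Let $U_n$ consist of $Q$ and the first $Q-1$ letters of every sequence. Given $U_n$, the letters $X_{jQ}$ are independent, and $H(X_{jQ}|U_n)=\frac1n\log|A_{jn}|$. Their joint law tends to $P$ because $\eta_n\to0$. Fact 3 supplies the required $U$.

\textbf{Converse of part 2}. Let $(R_1,\dots,R_k)$ belong to $\mathcal R_k(\kappa)$ for every finite $\kappa$. Fix such a $\kappa$ and a corresponding sequence of boxes. Put $\epsilon=\kappa^{-1/8}$ and $t=\kappa^{1/8}$. Take $Z_j,\Sigma_j$ from Lemma~\ref{lem:orth}, and $M_j,K_j$ from Lemma~\ref{lem:det}.

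For source $j$, order the coordinates so that those in $K_j$ come first. Let $\mathbf X_{j,\prec i}$ denote the letters that precede coordinate $i$ in this order, and put
\[
d_{ji}=\E\Var(X_{ji}|Z_j,\mathbf X_{j,\prec i})\in[0,1].
\]
In the same order, consider the ratio of the leading principal minor of $M_j$ ending at $i$ to the preceding one. By the Schur complement formula, it is the minimum of
\[
c^\top M_jc=\|c\|^2+t\,\E\big\langle c,\mathbf X_j-\E[\mathbf X_j|Z_j]\big\rangle^2
\]
over vectors $c$ that have $c_i=1$ and vanish after $i$. For such $c$, the inner product equals $X_{ji}$ minus a function of $(Z_j,\mathbf X_{j,\prec i})$. The ratio is therefore at least $1+td_{ji}\ge(1+t)^{d_{ji}}$. Multiplying over $i\notin K_j$ gives
\[
\log(1+t)\sum_{i\notin K_j}d_{ji}\le\log\frac{\det M_j}{\det M_j[K_j]}.
\]
Since $t^2=\epsilon^2\sqrt\kappa$, Lemmas~\ref{lem:orth} and~\ref{lem:det} now yield
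\begin{equation}\label{eq:small}
\limsup_{n\to\infty}\frac1n\sum_j\sum_{i\notin K_j}d_{ji}\le\frac{2\log k+2mk^2}{\log(1+\kappa^{1/8})}.
\end{equation}

Let $Q$ be an independent uniform index, and put $U_n=\big(Q,(Z_j,\mathbf X_{j,\prec Q})_{j\le k}\big)$. Given $U_n$, the letters $X_{jQ}$ are independent. Their joint law tends to $P$, and Fact 4 gives
\[
H(X_{jQ}|U_n)=\frac1nH(\mathbf X_j|Z_j)\ge\frac1n\log|A_{jn}|-\frac{\epsilon^2}8 .
\]
Taking $l$ with $Q\in K_l$ shows that
\[
\Delta(U_n):=\E\Big[\min_l\sum_{j\ne l}\Var(X_{jQ}|U_n)\Big]\le\frac1n\sum_j\sum_{i\notin K_j}d_{ji}.
\]
The joint law, the conditional entropies and $\Delta$ are all expectations of continuous functions of the $k$ conditional distributions. Let $n\to\infty$ and then $\kappa\to\infty$, along subsequences given by Fact 3. By \eqref{eq:small}, we obtain sources with law $P$ that are independent given a finite $U$, with $R_j\le H(X_j|U)$ for all $j$ and $\Delta(U)=0$.

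Thus there is a function $J$ of $U$ such that $U$ determines every source except possibly $X_J$. In particular, $U$ determines $X_j$ on $\{J\ne j\}$, and determines $X_{-j}$ on $\{J=j\}$. Hence
\[
R_j\le H(X_j|U)=\Pr(J=j)H(X_j|U,J=j)\le\Pr(J=j)H(X_j|X_{-j},J=j),
\]
and the rate tuple lies in $\mathcal S$.
\end{pf}

\textbf{Remark}. The converse used the constraints between all pairs of sources together. If only some pairs are constrained, there need not be one $U$ that supports the rates and has $v(U)=0$ for each constrained pair. An example comes from the thirteen rays of Yu and Oh \cite{yuoh}.

Index binary sources by the nonzero vectors $w\in\{0,\pm1\}^3$, up to sign, and let $6$ divide $n$. Let $A_w$ consist of the sequences whose $i$th triple of letters is $(|w|+s_iw)/2$, where $|w|$ is taken entrywise, $s_i=\pm1$ and $\sum_is_i=0$. Each $A_w$ has rate $\frac13\log2$, and its members have equal weight. If $w\perp w'$, every pair in $A_w\times A_{w'}$ has inner product $\frac n{12}\langle|w|,|w'|\rangle$, so all these pairs have the same joint type.

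Suppose that $H(X_w|U)\ge\frac13\log2$ for all $w$, and that the set $F$ of sources not determined by the value of $U$ never contains an orthogonal pair. Then $\Pr(w\in F)\ge1/3$ for all $w$. So $F$ almost surely contains exactly one member of each orthogonal basis $\{e_1,e_2,e_3\}$ and $\{e_i,e_j+e_l,e_j-e_l\}$, where $\{i,j,l\}=\{1,2,3\}$. If $e_3\in F$, then $F$ contains $e_1+se_3$ and $e_2+s'e_3$ for some signs $s,s'$. Among the four rays $(\pm1,\pm1,1)$, it can then contain only $(s,s',1)$. By symmetry, $F$ almost surely contains at most one of these four rays. This contradicts the lower bound $4/3$ on their expected number.

\begin{thebibliography}{99}

\bibitem{nazari} A. Nazari, D. Krithivasan, S. S. Pradhan, A. Anastasopoulos and R. Venkataramanan, ``Typicality graphs: Large deviation analysis,'' arXiv preprint, Oct. 2010.

\bibitem{hk} T. S. Han and K. Kobayashi, ``Maximal rectangular subsets contained in the set of partially jointly typical sequences for dependent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 70, pp. 15--32, 1985.

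\bibitem{yac} L. Yu, V. Anantharam and J. Chen, ``Graphs of joint types, noninteractive simulation, and stronger hypercontractivity,'' arXiv:2102.00668.

\bibitem{sgall} J. Sgall, ``Bounds on pairs of families with restricted intersections,'' \emph{Combinatorica}, vol. 19, pp. 555--566, 1999.

\bibitem{ks} P. Keevash and B. Sudakov, ``On a restricted cross-intersection problem,'' \emph{J. Combin. Theory Ser. A}, vol. 113, pp. 1536--1542, 2006.

\bibitem{cr} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' arXiv:1009.3460.

\bibitem{ry} A. Rao and A. Yehudayoff, ``Anti-concentration in most directions,'' arXiv:1811.06510.

\bibitem{ck78} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inform. Theory}, vol. 24, pp. 339--348, 1978.

\bibitem{bg} S. Beigi and A. Gohari, ``Monotone measures for non-local correlations,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, 2015.

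\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, pp. 737--755, 2020.

\bibitem{em} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' arXiv:2109.00709.

\bibitem{ckbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.

\bibitem{vm} V. A. Vatutin and V. G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol. 27, pp. 734--743, 1983.

\bibitem{jp} K. Joag-Dev and F. Proschan, ``Negative association of random variables, with applications,'' \emph{Ann. Statist.}, vol. 11, pp. 286--295, 1983.

\bibitem{dr} D. Dubhashi and D. Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures Algorithms}, vol. 13, pp. 99--124, 1998.

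\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{yuoh} S. Yu and C. H. Oh, ``State-independent proof of Kochen--Specker theorem with 13 rays,'' \emph{Phys. Rev. Lett.}, vol. 108, 030402, 2012.

\end{thebibliography}

\end{document}
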